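# THE RAREST MODEL SIZES FOR AIC IN NEARLY SINGULAR DESIGNS

Claude

*Autonomous unpublished manuscript*

We ask how unlikely a given model size can be when AIC, or any criterion with a fixed penalty $\lambda>0$ per variable, searches all subsets of $p$ irrelevant predictors. In the large-sample limit, every full-rank design with vanishing leverages gives size $k\ge2$ a probability of at least $\exp\{-(2\lambda/\pi^2+o(1))N^2\}$, where $N=\binom p{k-1}$ and $o(1)$ refers to $p\to\infty$. Nearly singular designs attain this exponent up to a power of $\ln N$, and they attain its constant for $k=2$ and $k=p$. We also correct the limiting distribution of the AIC estimator given by Knight (2008).

## 1. INTRODUCTION

Suppose that we observe

$$Y_i=x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with i.i.d. errors of mean 0 and variance $\sigma^2\in(0,\infty)$. The vectors $x_i\in\mathbb R^p$ are nonrandom and may depend on $n$. We always require that $C_n=n^{-1}\sum_i x_ix_i^T$ be nonsingular and that

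$$n^{-1}\max_{i\le n}x_i^TC_n^{-1}x_i\to0. \tag{2}$$

Following Knight and Fu (2000) and Knight (2008), we call the design *nearly singular* if

$$a_n(C_n-C)\to D_0, \tag{3}$$

where $a_n\to\infty$, $C$ is singular, and $D_0$ is positive definite on the null space $\mathcal K$ of $C$. Put $b_n=(n/a_n)^{1/2}$.

Let $\hat\beta_n$, with support $\hat S_n$, minimize

$$n\ln\Big[\frac1n\sum_{i=1}^n(Y_i-x_i^T\phi)^2\Big]+\lambda_n\sum_{j=1}^pI(\phi_j\ne0),\qquad \lambda_n\to\lambda\in(0,\infty). \tag{4}$$

AIC has $\lambda_n=2$. Until Section 3.2 we take $\beta=0$.

Knight (2008, Example 2) tabulates the limiting law of $|\hat S_n|$ for equicorrelated predictors and finds that size one loses probability as the correlation grows. He notes that his Theorem 2 seems to make this size disappear in the limit, and he cautions against that reading. This raises a general question: can collinearity remove a model size, and if not, how close can it come?

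Let $e^{-\ell(p,k)}$ be the infimum of $\liminf_nP(|\hat S_n|=k)$ over all designs satisfying (2). We show that it is always positive. For fixed $\lambda$ and $p\to\infty$,

$$\ell(p,1)\asymp p,\qquad \ell(p,2)\sim\ell(p,p)\sim\frac{2\lambda}{\pi^2}p^2,\qquad \ell(p,k)\asymp p^{2k-2}\ \text{ for fixed }k\ge2.$$

Moreover, for large $p$ and uniformly in $2\le k\le p$,

$$\frac{\lambda N^2}{(\ln N)^{30}}\le\ell(p,k)\le\Big(\frac{2\lambda}{\pi^2}+o(1)\Big)N^2,\qquad N=\binom p{k-1}. \tag{5}$$

The exponent 30 has not been optimized. Thus the smallest probability that any size can have is doubly exponential, namely $\exp\{-4^{p+O(\ln p)}\}$. All of these orders are reached by designs satisfying (3). Near singularity of higher order allows a single design to reach the left side of (5) for all even $k\ge2$ at once, or for all odd $k\ge3$.

For nested models, the limiting law of the selected size does not depend on the design (Shibata, 1976; Woodroofe, 1982). Nishii (1984) treats subset selection when $C$ is nonsingular, and Roy, Tewari, and Zhu (2023) show that correlation among spurious predictors can help best subset selection. It is also known that, for a given data set, the $\ell_0$-penalized path can omit some sizes (Nikolova, 2016). We know of no earlier bounds like (5). The geometric and combinatorial ideas that we borrow are credited where they are used.

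## 2. THE DISTRIBUTION OF THE SELECTED SIZE

Let $f_1,\dots,f_p$ be vectors in a Euclidean space with a positive definite Gram matrix $G$. For $S\subseteq\{1,\dots,p\}$, let $H_S$ be the orthogonal projection onto $V_S=\operatorname{span}\{f_j:j\in S\}$. With $Z$ standard normal, let $S^*$ maximize

$$|H_SZ|^2-\lambda|S|. \tag{6}$$

Define $q_k(G)=P(|S^*|=k)$.

We also use (6) for other families of subspaces with $\dim V_S=|S|$. If $H_S\ne H_T$, then the two scores differ by a nonzero polynomial in $Z$. So, almost surely, all maximizers have the same projection and the same size. In particular, *the law of $|S^*|$ is continuous in the family $(H_S)$.*

Write $\mathbb R^S$ for the vectors in $\mathbb R^p$ supported in $S$.

**THEOREM 1.** *Assume (1), (2), and (4), with $\beta=0$.*

*(i) For every $k$, $P(|\hat S_n|=k)-q_k(C_n)\to0$.*

*(ii) Assume also (3). Let $\Pi$ be the orthogonal projection onto $\mathcal K$, and put $A=C^{1/2}$ and $B=(\Pi D_0\Pi)^{1/2}$. Let $S^*$ maximize (6) for the subspaces*

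$$V_S=A\,\mathbb R^S\oplus B(\mathcal K\cap\mathbb R^S). \tag{7}$$

*Then, with $B^+$ the Moore–Penrose inverse,*

$$(|\hat S_n|,\ b_n\hat\beta_n)\xrightarrow{d}(|S^*|,\ \sigma B^+H_{S^*}Z).$$

**Proof.** Factor $C_n=F_n^TF_n$ with $F_n$ square, and let $H_{nS}$ project onto $F_n\mathbb R^S$. By (2) and the Lindeberg theorem,

$$Z_n=(\sigma\sqrt n)^{-1}F_n^{-T}\sum_ix_i\varepsilon_i\xrightarrow{d}Z.$$

The least squares estimator in model $S$ is $\sigma n^{-1/2}F_n^{-1}H_{nS}Z_n$, and its residual sum of squares is $\sum_i\varepsilon_i^2-\sigma^2|H_{nS}Z_n|^2$. Hence $\hat S_n$ maximizes a criterion of the form $|H_{nS}Z_n|^2-\lambda|S|+o_p(1)$.

Consider any subsequence along which every $H_{nS}$ converges, say to $H_S$. The maximizing projection in the limit is almost surely unique, so

$$(|\hat S_n|,\ H_{n\hat S_n}Z_n)\xrightarrow{d}(|S^*|,\ H_{S^*}Z). \tag{8}$$

Also $q_k(C_n)\to P(|S^*|=k)$ along this subsequence. The set of projections is compact, and (i) follows.

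For (ii), put $R_n=A+a_n^{-1/2}B$, so that $R_n^{-1}=A^++a_n^{1/2}B^+$. By (3), $J_n=(R_n^{-1}C_nR_n^{-1})^{1/2}\to I$. Take $F_n=J_nR_n$.

The matrix $R_n$ maps $\mathcal K\cap\mathbb R^S$ onto $B(\mathcal K\cap\mathbb R^S)$. On a complement of $\mathcal K\cap\mathbb R^S$ in $\mathbb R^S$, it converges to $A$, which is injective there and has range orthogonal to $\mathcal K$. Thus $F_n\mathbb R^S$ converges to (7). Now combine (8) with $a_n^{-1/2}F_n^{-1}\to B^+$. ■

Every sequence of positive definite matrices $C_n$ is compatible with (2): take $x_i=C_n^{1/2}y_i$, with the $y_i$ uniformly bounded and $n^{-1}\sum_i y_iy_i^T=I$. Therefore $e^{-\ell(p,k)}=\inf_Gq_k(G)$.

**Example 1**

In Knight's equicorrelated design, every entry of $C$ is one and $B$ is a multiple of $\Pi$. For nonempty $S$, (7) gives

$$|H_SZ|^2=\xi^2+\sum_{j\in S}(Z_j-\bar Z_S)^2,\qquad \xi=\sqrt p\,\bar Z,$$

where bars denote averages. The range $W_p$ of $Z_1,\dots,Z_p$ is independent of $\xi$.

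Singletons beat all pairs exactly when $W_p^2<2\lambda$. They then beat all larger sets too, because for $|S|\ge2$ the sum above is at most $|S|W_p^2/4<\lambda(|S|-1)$. Hence

$$\lim_nP(|\hat S_n|=1)=P(\chi_1^2>\lambda)\,P(W_p^2<2\lambda)\le p\,P(\chi_1^2\le\lambda/2)^{p-1}. \tag{9}$$

The inequality follows by singling out the smallest coordinate. For AIC, the limit is about 0.060 when $p=5$ and 0.012 when $p=10$.

This example also shows that Theorem 2 of Knight (2008) needs correction. Take $p=2$, $\lambda=2$, and $\eta=(Z_1-Z_2)/\sqrt2$. That theorem makes the limit of $b_n\hat\beta_n$ nonzero with probability $P(\eta^2>4)\approx0.046$. By Theorem 1, the probability is

$$P(\eta^2>2,\ \xi^2+\eta^2>4)\approx0.080.$$

The discrepancy comes from the first summand in (7). The rescaled objective function diverges at each fixed point outside $\mathcal K$, but it dips by a nonvanishing amount at distances of order $a_n^{-1/2}$ from $\mathcal K$. The equi-lower semicontinuity used in that proof therefore fails.

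To bound $q_k(G)$ from below, we need a point in a model of size $k$ that is far from every smaller model. We find it by maximizing a product of linear forms. This device comes from the proofs by Ortega-Moreno (2021) and Zhao (2022) of the equal-width case of the zone theorem of Jiang and Polyanskii (2017). The case $j=1$ below is their argument. We also need $j\ge2$, since omitting $j$ predictors saves $j$ penalties.

We use the Bernstein–Szegő inequality (Borwein and Erdélyi, 1995, Sect. 5.1): a real trigonometric polynomial $g$ of degree at most $N$ with $|g|\le1$ satisfies $g'^2+N^2g^2\le N^2$. It follows that $\arcsin g$ is $N$-Lipschitz and that $|g^{(m)}|\le N^m$ for every $m$.

**LEMMA 1.** *Let $w_1,\dots,w_N$ be unit vectors in a Euclidean space, with repetitions allowed. There is a unit vector $v$ in that space whose projection onto the span of any $j$ of them has length at least $\pi\sqrt j/(2N+2)$, for every $1\le j\le N$.*

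**Proof.** Let $v$ maximize $|\prod_iw_i^Tv|$ on the unit sphere. Let $E$ be the span of $j$ of the vectors, and write the length of the projection of $v$ onto $E$ as $\sin\theta$, with $0<\theta\le\pi/2$. We claim that

$$\theta\ge\frac{\pi\sqrt j}{2N}. \tag{10}$$

We may assume $\theta<\pi/2$. Parametrize by arc length the great circle that starts at $v$ and reaches $E^\perp$ at $t=\theta$. On this circle, the product divided by its value at $v$ is a trigonometric polynomial $g$ of degree at most $N$. It satisfies $|g|\le g(0)=1$ and $g'(0)=0$, and it has a zero of multiplicity at least $j$ at $\theta$.

For $j=1$, (10) follows from the Lipschitz bound on $\arcsin g$. For $j\ge2$, the function

$$g(t)-(1-t/\theta)^j(1+jt/\theta)$$

has a double zero at 0 and a $j$-fold zero at $\theta$. By Rolle's theorem, its derivative of order $j+1$ vanishes somewhere. Hence $(N\theta)^{j+1}\ge j\,(j+1)!$.

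It remains to check that $j\,(j+1)!\ge(\pi\sqrt j/2)^{j+1}$. At $j=2$ the left side is 12 and the right side is less than 11. In passing from $j$ to $j+1$, the left side is multiplied by $j+3+2/j\ge3\sqrt{j+1}$. The right side is multiplied by $(\pi/2)(1+1/j)^{(j+1)/2}\sqrt{j+1}<3\sqrt{j+1}$. This proves (10).

Finally, $\sin x\ge x-x^3/6$ and $j\le N$ give

$$\sin\theta\ge\frac{\pi\sqrt j}{2N}\Big(1-\frac1{2N}\Big)\ge\frac{\pi\sqrt j}{2N+2}.\qquad■$$

**THEOREM 2.** *There is a constant $K_\lambda$, depending only on $\lambda$, such that for every $p$ and every positive definite $p\times p$ matrix $G$:*

*(i) $q_0(G)$ and $q_1(G)$ are at least $e^{-K_\lambda p}$.*

*(ii) For $2\le k\le p$ and $N=\binom p{k-1}$,*

$$q_k(G)\ge\exp\Big\{-\frac{2\lambda}{\pi^2}N^2-K_\lambda N\ln N\Big\}.$$

**Proof.** Take the $f_j$ in $\mathbb R^p$.

(i) Define a norm and its distribution function by

$$\|z\|_*=\max_{T\ne\emptyset}\frac{|H_Tz|}{\sqrt{|T|}},\qquad M(t)=P(\|Z\|_*\le t).$$

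Suppose that $S$ maximizes (6) with $t^2$ in place of $\lambda$. Comparison with the empty set gives $|H_SZ|^2\ge t^2|S|$. Comparison with $S\cup T$ gives

$$|H_T(I-H_S)Z|^2\le|H_{S\cup T}Z|^2-|H_SZ|^2\le t^2|T|.$$

Since $H_SZ$ and $(I-H_S)Z$ are independent, and some set is a maximizer,

$$1\le\sum_SP\big(\chi^2_{|S|}\ge t^2|S|\big)\,P\big(\|(I-H_S)Z\|_*\le t\big). \tag{11}$$

By Chernoff's bound, the first factor is at most $(\sqrt2\,e^{-t^2/4})^{|S|}$.

For the second factor we use the inequality of Anderson (1955): translating a symmetric convex set cannot increase its measure under a centered normal law. Rescaling within $V_S$ and then applying this inequality gives

$$P(\|H_SZ\|_*\le t)\ge4^{-|S|}P(\|H_SZ\|_*\le4t)\ge4^{-|S|}M(4t).$$

By independence and the triangle inequality, the second factor in (11) is therefore at most $4^{|S|}M(2t)/M(4t)$. Summing over $S$, we obtain

$$M(4t)\le M(2t)\,(1+6e^{-t^2/4})^p.$$

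Apply this at $t=2^{i-1}u$ for $i=0,1,\dots$. Since $M(\infty)=1$,

$$M(u)\ge\exp\Big\{-6p\sum_{i\ge0}\exp(-4^{i-2}u^2)\Big\}. \tag{12}$$

This bounds $q_0(G)=M(\sqrt\lambda)$.

For size one, suppose that $|H_{\{1\}}Z|^2>\lambda$ and $\|(I-H_{\{1\}})Z\|_*\le\sqrt\lambda/2$. Then for $|T|\ge2$,

$$|H_TZ|^2-|H_{\{1\}}Z|^2\le|H_{T\cup\{1\}}(I-H_{\{1\}})Z|^2\le\frac{\lambda(|T|+1)}4<\lambda(|T|-1).$$

So the selected size is one. Independence and Anderson's inequality give $q_1(G)\ge P(\chi_1^2>\lambda)M(\sqrt\lambda/2)$, and (12) applies.

(ii) Fix $S$ with $|S|=k$. For each of the $N$ sets $T$ of size $k-1$, choose a unit vector $w_T\in V_S\cap V_T^\perp$; one exists by a dimension count. Apply Lemma 1 inside $V_S$.

A set $U$ of size $k-j$, $j\ge1$, lies in $\binom{p-k+j}{j-1}\ge j$ of the sets $T$, and their vectors $w_T$ are orthogonal to $V_U$. So the unit vector $v\in V_S$ satisfies

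$$\operatorname{dist}(v,V_U)\ge s\sqrt j\quad\text{whenever }|U|=k-j, \tag{13}$$

with $s=\pi/(2N+2)$.

Let $0<r<\sqrt\lambda$ and $R=(\sqrt\lambda+2r)/s$, and suppose that $|Z-Rv|\le r$. Maximizing (6) is the same as minimizing $\operatorname{dist}(Z,V_U)^2+\lambda|U|$ over $U$. At $U=S$ this is at most $r^2+\lambda k$, which excludes every size above $k$. If $|U|=k-j$, then

$$\operatorname{dist}(Z,V_U)^2\ge(Rs\sqrt j-r)^2\ge j(\sqrt\lambda+r)^2>\lambda j+r^2,$$

which excludes $U$. Thus size $k$ is selected throughout the ball.

The ball contains a cube of side $2r/\sqrt p$, so

$$-\ln q_k(G)\le\frac{(R+r)^2}2+p\ln\frac{\sqrt{2\pi p}}{2r}. \tag{14}$$

Take $r=\sqrt\lambda/N$. Then $R+r=\sqrt\lambda\,\{2N/\pi+O(1)\}$, and the claim follows from $2\le p\le N$. ■

Together with (9), part (i) gives $\ell(p,1)\asymp p$.

To match part (ii), we want all models of size $k$ to span the same space, with every direction in it close to some model of size $k-1$. This is a problem in sparse approximation; see Akçakaya and Tarokh (2008) for volume bounds and Vandermonde constructions in that setting. We reduce it to covering a circle by subset sums.

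For angles $\theta_1,\dots,\theta_p$ that are distinct modulo $\pi$, put $\theta_T=\sum_{j\in T}\theta_j$. Let $\delta_h$ be the largest distance from a point of $\mathbb R/\pi\mathbb Z$ to the set $\{\theta_T:|T|=h\}$. Taking complements shows that $\delta_h=\delta_{p-h}$.

The first part of the next lemma is the classical digit construction of an additive basis. The second adapts the second moment and random translation argument of Erdős and Rényi (1965) to subsets of a prescribed size.

**LEMMA 2.** *(i) For each $1\le h\le p/2$, there are angles with $\delta_h\le(\pi/2)\lfloor p/h\rfloor^{-h}$.*

*(ii) There is an absolute constant $p_0$ such that, for $p\ge p_0$, one choice of angles satisfies*

$$\delta_h\le\Big[\ln\binom ph\Big]^{14}\Big/\binom ph\qquad\text{for all }1\le h\le p-1.$$

**Proof.** Let $h\le p/2$ and $m=\lfloor p/h\rfloor\ge2$.

(i) For $i=1,\dots,h$, use the block of angles $c_i+\pi a/m^i$, $a=0,\dots,m-1$. Choose the $c_i$ and any remaining angles so that all are distinct modulo $\pi$. The sums of one angle from each block form $m^h$ equally spaced points.

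(ii) Rescale the circle to have length one, and draw the angles independently and uniformly. Fix $h\le p/2$ and put $N=\binom ph$ and $L=\ln N$. Then $L\ge\max(\ln p,\,h\ln2)$, so we may assume that $L$ is large.

Let $t$ be the least positive integer with $m^t\ge L$. Since $N\le(e(m+1))^h\le m^{4h}$, we have $t\le h$. Also $2^t<2L$. Set aside $t$ disjoint blocks of $m$ indices. The remaining indices have $N_0=\binom{p-tm}{h-t}$ subsets of size $h-t$.

We first compare $N_0$ with $N$. For integers $b\ge1$ and $a\ge mb$,

$$\binom ab\Big/\binom{a-m}{b-1}=\frac ab\prod_{i=0}^{b-2}\Big(1+\frac{m-1}{a-m-i}\Big)\le\frac{ea}b,$$

because each denominator in the product exceeds $(m-1)(b-1)$. Apply this $t$ times, and use $h(h-1)\cdots(h-t+1)\ge(h/e)^t$ and $p/h\le3m/2$. This gives

$$N/N_0\le(e^2p/h)^t\le(16m)^t\le16L^4m^t.$$

Put $\mu=L^9/m^t$ and $K=L^3$. Center an arc of length $\mu/N_0\le16L^{13}/N<1$ at each of the $N_0$ subset sums. Let $X(x)$ count the arcs containing $x$, and let $u_0$ be the measure of the uncovered set $U_0$.

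Distinct subset sums are pairwise independent and uniform, so $\int X=\mu$ and $E\int(X-\mu)^2\le\mu$. Both statements also hold when $t=h$ and there is a single arc. Except with probability $1/K$, we therefore have $\int X^2\le\mu^2+K\mu$. The Cauchy–Schwarz inequality then gives

$$u_0\le(1+\mu/K)^{-1}.$$

Now add one angle from each block in turn. After block $i$, the uncovered set is $U_i=\bigcap_j(U_{i-1}+\theta_j)$, with $j$ running over that block. Its measure $u_i$ has conditional mean $u_{i-1}^m$. So, except with further probability $t/K$, we have $u_i\le Ku_{i-1}^m$ for all $i\le t$.

If $t=1$, then $m\ge L$ and

$$u_1\le L^3(1+L^6/m)^{-m}\le L^3(1+L^5)^{-L}\le1/N.$$

If $t\ge2$, then $m^t<L^2$, so $Ku_0\le K^2/\mu\le1/L$. Since $Ku_i\le(Ku_{i-1})^m$, we again get $u_t\le L^{-m^t}\le1/N$.

In either case, every point is within $9L^{13}/N$ of a sum of $h$ distinct angles. On the original circle this gives $\delta_h\le L^{14}/N$. The probability of failure is at most $(t+1)/K\le L^{-2}$, and the sum of these bounds over $h$ is $O(1/\ln p)$. ■

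**THEOREM 3.** *Let $2\le k\le p$, $N=\binom p{k-1}$, and $h=\min(k-1,\,p-k+1)$. There is a nearly singular design for which, under the assumptions of Theorem 1,*

$$\lim_nP(|\hat S_n|=k)\le\exp\Big\{-\frac{2\lambda}{\pi^2}\lfloor p/h\rfloor^{2h}\Big\}.$$

*If $p\ge p_0$, there is also one for which the limit is at most $\exp\{-\lambda N^2/(\ln N)^{30}\}$.*

**Proof.** Define $\psi_1,\psi_2,\dots$ to be

$$\begin{aligned}&\cos t,\ \sin t,\ \cos3t,\ \sin3t,\dots&&\text{if }k\text{ is even},\\ &1,\ \cos2t,\ \sin2t,\ \cos4t,\ \sin4t,\dots&&\text{if }k\text{ is odd}.\end{aligned} \tag{15}$$

The first $k$ functions are a basis for the homogeneous polynomials of degree $k-1$ in $(\cos t,\sin t)$. A nonzero polynomial of this kind has at most $k-1$ zeros modulo $\pi$. So, for $\tau>0$, any $k$ of the vectors

$$f_j=\big(\psi_1(\theta_j),\dots,\psi_{k-2}(\theta_j),\ \tau\psi_{k-1}(\theta_j),\ \tau\psi_k(\theta_j)\big)^T$$

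span $\mathbb R^k$. The Gram matrix of $f_1,\dots,f_p$ has the form $\Gamma_0+\tau^2\Gamma_1$.

For $|T|=k-1$, expand

$$\prod_{j\in T}\sin(t-\theta_j)=\sum_{i=1}^kc_i\psi_i(t). \tag{16}$$

The term of highest frequency is $2^{2-k}\cos\{(k-1)t-\varphi_T\}$, where $\varphi_T=\theta_T+(k-1)\pi/2$. The vector $(\tau c_1,\dots,\tau c_{k-2},c_{k-1},c_k)^T$ is normal to $V_T$. As $\tau\to0$, its direction converges to

$$w_T=(0,\dots,0,\cos\varphi_T,\sin\varphi_T)^T.$$

Let $\xi$ be standard normal in $\mathbb R^k$, and let $\rho(\tau)$ be the probability that $\operatorname{dist}(\xi,V_T)^2\ge\lambda$ for all $|T|=k-1$. By the definition of $\delta_{k-1}=\delta_h$,

$$\min_T(w_T^T\xi)^2\le(\xi_{k-1}^2+\xi_k^2)\sin^2\delta_h.$$

Consequently,

$$\lim_{\tau\to0}\rho(\tau)=P\Big(\min_T(w_T^T\xi)^2\ge\lambda\Big)<\exp\Big\{-\frac{\lambda}{2\sin^2\delta_h}\Big\}. \tag{17}$$

The inequality is strict because, in the last two coordinates, the event excludes an unbounded strip as well as a disk.

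If $k<p$, fix $\tau$ so small that $\rho(\tau)$ is below the right side of (17). Take $C=\Gamma_0+\tau^2\Gamma_1$, which is singular, and $D_0=I$. For $|S|\le k$ we have $\mathcal K\cap\mathbb R^S=\{0\}$, so these subspaces in (7) are, up to a common isometry, the spans of the $f_j$. All sets of size $k$ have the same score, and they can be selected only if they beat every set of size $k-1$. The limiting probability is therefore at most $\rho(\tau)$.

If $k=p$, take $C_n=\Gamma_0+\Gamma_1/a_n$. This satisfies (3) with $C=\Gamma_0$ and $D_0=\Gamma_1$, and $q_p(C_n)\le\rho(a_n^{-1/2})$.

In both cases the limit is at most $\exp\{-\lambda/(2\delta_h^2)\}$. The two parts of Lemma 2 give the two claims. ■

Theorems 2 and 3 prove (5). Since $\lfloor p/h\rfloor^h\ge N/(2e)^h$, they also give $\ell(p,k)\asymp N^2$ whenever $k\ge2$ and either $k$ or $p-k$ stays bounded. For $k=2$ and $k=p$ we have $h=1$ and $N=p$, so

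$$\ell(p,k)=\frac{2\lambda}{\pi^2}p^2+O(p\ln p).$$

## 3. FURTHER POINTS

### 3.1. Near Singularity of Higher Order

Knight (2008, Sect. 3.1) considers designs that degenerate at several rates. Such designs can suppress many sizes at once.

Fix a parity, and let $p'\in\{p,p+1\}$ have that parity. Let $\nu_i$ be the frequency of $\psi_i$ in the corresponding list (15). Let $G_\tau$ be the Gram matrix of

$$f_j=\big(\tau^{\nu_i}\psi_i(\theta_j)\big)_{i\le p'},\qquad j=1,\dots,p.$$

The count of zeros used above shows that $G_\tau$ is positive definite for $\tau>0$.

**THEOREM 4.** *For any angles distinct modulo $\pi$ and all sufficiently small $\tau>0$,*

$$q_k(G_\tau)\le\exp\Big\{-\frac{\lambda}{2\sin^2\delta_{k-1}}\Big\}$$

*for every $2\le k\le p$ of the chosen parity. In particular, if $p\ge p_0$, a single matrix $G$ satisfies $q_k(G)\le\exp\{-\lambda N^2/(\ln N)^{30}\}$, with $N=\binom p{k-1}$, for all such $k$.*

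**Proof.** Let $E_k$ be the span of the first $k$ coordinate vectors, where $k$ has the chosen parity.

If $|S|=k$, the matrix $(\psi_i(\theta_j))_{i\le k,\,j\in S}$ is invertible. Every frequency after position $k$ exceeds $\nu_k$ by at least two. Thus $V_S$ is the graph over $E_k$ of a linear map of norm $O(\tau^2)$, and $V_S\to E_k$.

If $|T|=k-1$, then (16) shows that $V_T$ is orthogonal to $(\tau^{k-1-\nu_i}c_i)_{i\le k}$, padded with zeros. The direction of this vector tends to $w_T$, padded likewise. Since $V_T$ lies in some $V_S$ with $|S|=k$, it converges to $E_k\cap w_T^\perp$.

Hence $|H_SZ|^2-|H_TZ|^2\to(w_T^TZ)^2$ for all $S$ and $T$ of these sizes. The strict inequality in (17) gives the first claim, and Lemma 2(ii) gives the second. ■

**Example 2**

Take $\theta_j=\pi j/p$. For $1\le h<p$, the sums of $h$ distinct elements of $\{1,\dots,p\}$ fill an interval of $h(p-h)+1\ge p$ integers. So $\delta_h=\pi/(2p)$.

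Now take AIC, $p=10$, and even parity. For small $\tau$, the limiting probability of selecting 2, 4, 6, 8, or 10 predictors is at most

$$5\exp\{-1/\sin^2(\pi/20)\}<10^{-17}.$$

In Knight's table for $p=10$, size two alone has probability between 0.28 and 0.54.

If no rate is required, much more general patterns are possible.

**THEOREM 5.** *Let $1=h_1<h_2<\cdots$ be integers with $\limsup_ih_{i+1}/h_i<\lambda$. There are positive definite $p\times p$ matrices $G_p$ such that, as $p\to\infty$, the laws $(q_k(G_p))_k$ converge to a probability law whose support is exactly $\{0,h_1,h_2,\dots\}$.*

**Proof.** Draw an infinite array $(y_{aj})$ of independent standard normal variables, independently of $Z=(Z_1,Z_2,\dots)$. Call the rows $h_i\le a<h_{i+1}$ block $i$. Take the first $p$ rows and columns, multiply block $i$ by $\tau^i$, and use the columns as $f_1,\dots,f_p$. Almost surely, every square submatrix is nonsingular.

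Suppose that $h_i\le|S|<h_{i+1}$. Choose the basis of $V_S$ whose first $|S|$ rows form an identity matrix. As $\tau\to0$, its first $h_i-1$ vectors tend to coordinate vectors, and the others tend to vectors supported in block $i$. So $V_S$ has a limit lying between $E_{h_i-1}$ and $E_{h_{i+1}-1}$. We work with these limiting subspaces.

For $S=\{1,\dots,h_i-1,j\}$ with $j\ge h_i$, the limit is $E_{h_i-1}$ plus a line. To obtain the line, subtract from column $j$ the combination of the first $h_i-1$ columns that cancels its first $h_i-1$ entries, and keep the part in block $i$. Given those first columns, the resulting vectors are i.i.d. and nondegenerate normal. Their directions are therefore almost surely dense. Fix an array with all of these properties.

Put $Q_i=\sum_{a<h_{i+1}}Z_a^2$, with $Q_0=h_0=0$. For $h_i\le k<h_{i+1}$, we have shown that $\max_{|S|=k}|H_SZ|^2$ is at most $Q_i$ and tends to $Q_i$ as $p\to\infty$. By the strong law and the growth condition, $Q_i-\lambda h_i\to-\infty$. So the selected size converges almost surely to $h_I$, where $I$ is the almost surely unique maximizer of $Q_i-\lambda h_i$ over $i\ge0$.

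It remains to show that $P(I=i)>0$ for each $i$. For large $m>i$, there is positive probability that

$$Q_l-Q_m<\lambda(h_l-h_i-1)\quad\text{for all }l>m.$$

Independently, $Q_m-Q_i<\lambda$ has positive probability. On both events, $i$ beats every later index. If $i\ge1$, the independent event $Q_i-Q_{i-1}>\lambda h_i$ makes it beat every earlier index as well.

Finally, choose $\tau=\tau_p>0$ so small that the law of the selected size is within $1/p$, in total variation, of its limit as $\tau\to0$. ■

For instance, let $n\to\infty$ and then $p\to\infty$. There are designs on which AIC, applied to pure noise, selects zero, one, or a prime number of predictors with probability tending to one, and every prime has positive limiting probability.

### 3.2. Nonzero Coefficients and Well-Conditioned Designs

Suppose that $\beta$ is fixed with support $S_0$, and that the smallest eigenvalue of $nC_n$ tends to infinity. For a model that omits an element of $S_0$, the residual sum of squares exceeds that of the full model by an amount tending to infinity in probability. Such a model is selected with probability tending to zero.

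For $S\supseteq S_0$, the identities in the proof of Theorem 1 hold for the estimation error. So Theorem 1(ii) holds for $b_n(\hat\beta_n-\beta)$, with (6) maximized over $S\supseteq S_0$. After projecting out $V_{S_0}$, Theorems 1(i) and 2 apply to the number of superfluous predictors, with $p-|S_0|$ in place of $p$.

Severe collinearity is necessary for the behavior in Theorem 3. Let $G$ have unit diagonal and smallest eigenvalue $\kappa$, and let $|S|=k\ge2$. For some choice of signs, $y=\sum_{a\in S}\pm f_a$ has $|y|^2\le k$. Also $\operatorname{dist}(y,V_U)^2\ge\kappa|S\setminus U|$. Thus $v=y/|y|$ satisfies (13) with $s=(\kappa/k)^{1/2}$. Taking $r=\sqrt\lambda/2$ in (14) gives, for fixed $\lambda$,

$$-\ln q_k(G)\le4\lambda k/\kappa+O(p\ln p).$$

For large $p$, any such matrix that reaches the left side of (5) must therefore have $\kappa=O\{k(\ln N)^{30}/N^2\}$.

We have not determined whether the logarithmic factor in (5) can be removed uniformly in $k$. The leading constant of $\ell(p,k)$ also remains open except for $k=2$ and $k=p$.
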